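\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Nbf}{\mathbf{N}}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\Yhat}{\hat{Y}}
\newcommand{\Zhat}{\hat{Z}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Finite-Time Analysis of Linear Two-Time-Scale Stochastic Approximation under Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

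\begin{abstract}
We give a short proof of Doan's finite-time bound for linear two-time-scale stochastic approximation with Markovian noise and time-varying step sizes. That result consists of a one-step inequality for a weighted mean square error and a convergence rate $\Ocal(1/k^{2/3})$. We treat the Markov chain as a third time scale: the bias it creates contracts by a fixed factor at each iteration, up to an error of the order of the step size. This follows from one use of the Markov property, and it replaces both the mixing-window estimates and the Poisson-equation corrections of earlier proofs. We recover both bounds with their original constants, without any restriction on the initial ratio of the step sizes.
\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves a pair of coupled equations from samples, moving one variable with large steps and the other with small steps \cite{Borkar1997}. Its linear version covers several policy evaluation methods in reinforcement learning. There the samples come from a Markov chain, so the current sample is correlated with the current iterate and the updates are biased.

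Doan \cite[Theorem 1]{Doan2019} gave a finite-time bound for this method with decreasing step sizes and no projection. The proof rests on ten lemmas, five of which serve only to control the bias. In this paper we show that the bias can be controlled by an induction of a few lines. The rest of the theorem then follows from one weighted inequality, used with two different weights. All references to \cite{Doan2019} are to the arXiv version.

\subsection{Related works}
The residual variables used below go back to Konda and Tsitsiklis \cite{KondaT2004}. We take the Lyapunov function from \cite{Doan2019}, together with the plan of bounding the second moments before deriving a rate. See \cite{DoanR2019} for independent samples. Markovian noise has mainly been handled in two ways.

The first is to compare the iterate with its value one mixing time earlier \cite{Bhandari2018,SrikantY2019}. This is the method of \cite{GuptaSY2019,Doan2019,Doan2021} for two time scales, and Mitra \cite{Mitra2024} simplified it for one time scale with a constant step size. It requires estimates on the movement of the iterates across the window, and it loses a factor $\log k$ in the rate.

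The second is to decompose the noise through the Poisson equation \cite{BenvenisteMP1990}. With this method and considerably longer arguments, Kaledin et al.\ \cite{Kaledin2020} and Haque et al.\ \cite{Haque2024} obtain the sharp rate $\Ocal(1/k)$ for the slow variable. See \cite{Singh2026} for a recent application to projected schemes. The simplest earlier proof we know of the rate $\Ocal(1/k^{2/3})$ without a logarithm is that of Chandak, Haque, and Bambos \cite{Chandak2025}, who treat nonlinear contractions, finite chains, and polynomial step sizes. Specialized to linear maps and Euclidean norms, their proof still has two Poisson solutions, a martingale decomposition, and two telescoping corrections. The corrections have to be carried through both the boundedness argument and the rate argument. They also remain in the one-step estimates, so these do not directly give the one-step inequality of \cite{Doan2019}.

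Our Lemma \ref{lem:bias} is related to both methods. Unrolled, it is a geometrically weighted form of the comparison in \cite{Bhandari2018,SrikantY2019}, and the functions visited by its induction are the terms of the series that solves the Poisson equation. Following second moments jointly with the state of the chain is also the viewpoint of Hu and Syed \cite{HuS2019}. We have not seen the one-step form of Lemma \ref{lem:bias} in this literature.

\subsection{Main Contribution}
We prove \cite[Theorem 1]{Doan2019} by an argument in which the iterates are compared only at consecutive times. It needs no correction terms, no summation by parts, and no initial period for the step sizes to become small. It uses no external result beyond elementary inequalities.

The argument also closes a gap. The last step of the proof in \cite{Doan2019} bounds $\sum_{t\leq k}t^{-2/3}\log t$ by a multiple of $\log^2k$, whereas this sum has order $k^{1/3}\log k$. That proof therefore gives only $\Ocal(\log k/k^{2/3})$. We obtain the rate as it was stated.

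Section \ref{sec:setting} describes the method and the main idea. Section \ref{sec:bounds} states the results and derives them from three lemmas, which are proved in Section \ref{sec:lemmas}. The Appendix, which is not used in the proofs, gives two examples about the hypotheses.

\section{Linear two-time-scale stochastic approximation}\label{sec:setting}
We seek the solution $(X^*,Y^*)$ of the system
\begin{align*}
\Abf_{11}X^*+\Abf_{12}Y^*=b_1,\qquad \Abf_{21}X^*+\Abf_{22}Y^*=b_2,
\end{align*}
whose coefficients are observed through a Markov chain $\{\xi_k\}$. The method is
\begin{align}
\begin{aligned}
X_{k+1}&=X_k-\alpha_k\big(\Abf_{11}(\xi_k)X_k+\Abf_{12}(\xi_k)Y_k-b_1(\xi_k)\big),\\
Y_{k+1}&=Y_k-\beta_k\big(\Abf_{21}(\xi_k)X_k+\Abf_{22}(\xi_k)Y_k-b_2(\xi_k)\big).
\end{aligned}\label{alg}
\end{align}
Gradient temporal difference learning \cite{Sutton2009} is an example, in which $Y_k$ parametrizes a value function and $\xi_k$ is a transition of the environment.

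The initial point is arbitrary. It may be random, provided it is square integrable and $\{\xi_k\}$ is Markov with respect to $\Fcal_k=\sigma(X_0,Y_0,\xi_0,\ldots,\xi_k)$. Vector norms are Euclidean and matrix norms are the induced ones.

\subsection{Main assumptions}
We work in the setting of \cite{Doan2019}. The indices $i,j$ range over $\{1,2\}$.

\begin{assump}\label{as:chain}
The chain $\{\xi_k\}$ has state space $\Scal$ and transition operator $P$. As $k\to\infty$, we have $\Eset[\Abf_{ij}(\xi_k)]\to\Abf_{ij}$ and $\Eset[b_i(\xi_k)]\to b_i$.
\end{assump}

\begin{assump}\label{as:bounded}
There is a constant $B\geq1/4$ such that $\|\Abf_{ij}(\xi)\|\leq1/4$ and $\|b_i(\xi)\|\leq B$ on $\Scal$.
\end{assump}

\begin{assump}\label{as:positive}
The symmetric parts of $\Abf_{11}$ and $\Delta=\Abf_{22}-\Abf_{21}\Abf_{11}^{-1}\Abf_{12}$ are positive definite, with smallest eigenvalues $\gamma$ and $\rho$, respectively.
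\end{assump}

\begin{assump}\label{as:mix}
There is $C>0$ such that, for all $\alpha\in(0,1)$, $n\geq C\log(1/\alpha)$, and $\xi\in\Scal$,
\begin{align*}
\|P^n\Abf_{ij}(\xi)-\Abf_{ij}\|\leq\alpha,\qquad \|P^nb_i(\xi)-b_i\|\leq\alpha.
\end{align*}
\end{assump}

The mixing time $\tau_k=\tau(\alpha_k)$ is the least nonnegative integer that is at least $C\log(1/\alpha_k)$.

\begin{remark}\label{rem:conventions}
We make explicit three conventions on which the proof in \cite{Doan2019} relies.
First, the ``smallest eigenvalues'' $\gamma$ and $\rho$ are those of the symmetric parts, as in the proofs of its Lemmas 1 and 2.
Second, the ratio $\beta_k/\alpha_k$ will be nonincreasing, as in the first step of the proof of its Theorem 1.
Third, $B$ is bounded below. This excludes no problem instance, since $B$ is only an upper bound, and a normalization of this kind is used in the proof of its Lemma 11.
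The Appendix shows that the theorem is false if the second or the third convention is simply dropped.
\end{remark}

Let $\lambda_1$ be the smallest singular value of $\Abf_{11}$, and put
\begin{align*}
L=1/\lambda_1,\qquad \Hbf=\Abf_{11}^{-1}\Abf_{12},\qquad r=2B+\|Y^*\|,\qquad q=e^{-1/C}.
\end{align*}
Assumption \ref{as:bounded}, the identity $X^*=\Abf_{11}^{-1}(b_1-\Abf_{12}Y^*)$, and $e^{1/C}\geq1+1/C$ give
\begin{align}
\frac1\gamma\geq L\geq4,\qquad \|\Hbf\|\leq\frac L4,\qquad \rho\leq\|\Delta\|\leq\frac L8,\qquad \|X^*\|\leq\frac{Lr}2,\qquad \frac1{1-q}\leq1+C.\label{basic}
\end{align}
We use these relations freely.

\subsection{Main observations}
As in \cite{KondaT2004,Doan2019}, we measure the error by the residuals
\begin{align*}
\Yhat_k=Y_k-Y^*,\qquad \Xhat_k=X_k-\Abf_{11}^{-1}(b_1-\Abf_{12}Y_k)=X_k-X^*+\Hbf\Yhat_k.
\end{align*}
Let $\Zhat_k=[\Xhat_k^T,\Yhat_k^T]^T$. To treat additive and multiplicative noise together, we append a constant coordinate and set $W_k=[\Xhat_k^T,\Yhat_k^T,r]^T$. Then \eqref{alg} reads
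\begin{align}
\Xhat_{k+1}=\Xhat_k-\big(\alpha_k\Gbf_1(\xi_k)+\beta_k\Hbf\Gbf_2(\xi_k)\big)W_k,\qquad
\Yhat_{k+1}=\Yhat_k-\beta_k\Gbf_2(\xi_k)W_k,\label{residual}
\end{align}
where
\begin{align}
\Gbf_i(\xi)=\Big[\,\Abf_{i1}(\xi),\;\;\Abf_{i2}(\xi)-\Abf_{i1}(\xi)\Hbf,\;\;\tfrac1r\big(\Abf_{i1}(\xi)X^*+\Abf_{i2}(\xi)Y^*-b_i(\xi)\big)\Big].\label{G}
\end{align}
With the limiting coefficients in place of the samples, this formula gives $\bar\Gbf_1=[\Abf_{11},0,0]$ and $\bar\Gbf_2=[\Abf_{21},\Delta,0]$. We write $\Nbf_i(\xi)=\Gbf_i(\xi)-\bar\Gbf_i$ for the noise.

When we square \eqref{residual}, every bias term has the form $\Eset[W_k^T\Nbf(\xi_k)W_k]$ for some matrix function $\Nbf$. We measure such functions in the norm
\begin{align*}
\|\Nbf\|_*=\sup_{n\geq0,\;\xi\in\Scal}q^{-n}\|P^n\Nbf(\xi)\|,\qquad\text{for which}\qquad \|P\Nbf\|_*\leq q\|\Nbf\|_*.
\end{align*}
Our main observation is that the bias should be bounded for all $\Nbf$ at once. Going back one step in time replaces $\Nbf$ by $P\Nbf$, which gains a factor $q$, while $W_k$ moves by only one update. The bias thus behaves like a third variable, which contracts at rate $1-q$ while $\Xhat_k$ and $\Yhat_k$ contract at rates $\gamma\alpha_k$ and $\rho\beta_k$.

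\section{Finite-time error bounds}\label{sec:bounds}
The Lyapunov function of \cite{Doan2019} is
\begin{align*}
V_k=\Eset\big[\|\Yhat_k\|^2\big]+\omega_k\Eset\big[\|\Xhat_k\|^2\big],\qquad \omega_k=\frac1{2\gamma\rho}\frac{\beta_k}{\alpha_k}.
\end{align*}
We first state the result with the constants that our proof produces.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:chain}--\ref{as:mix} hold. Let $\alpha_k$, $\beta_k$, and $\beta_k/\alpha_k$ be positive and nonincreasing, with
\begin{align}
\beta_0\geq\frac1\rho,\qquad \sum_{k=0}^\infty\Big(\tau_k\alpha_k^2+\alpha_k^2+\beta_k^2+\frac{\beta_k^2}{\alpha_k}\Big)\leq C_0<\infty.\label{stepsizes}
\end{align}
Put $\kappa=1+\beta_0/\alpha_0$, $T=L^4C_0/\gamma$, and
\begin{align*}
M=\big(\Eset[\|\Zhat_0\|^2]+r^2\big)e^{5T},\qquad D_1=\frac{L^4M}{32\rho\gamma^2},\qquad D_2=\frac{\kappa^2L^4M}{\gamma\rho}.
\end{align*}
Then, whenever $k\geq\tau_k$,
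\begin{align}
V_{k+1}\leq(1-\rho\beta_k)V_k+D_1\frac{\beta_k^3}{\alpha_k^2}+D_2\big(\tau_k\alpha_{k-\tau_k}\beta_k+\alpha_k\beta_k\big).\label{thm:step}
\end{align}
If moreover $\beta_k=\beta_0/(k+1)$ and $\alpha_k=\alpha_0/(k+1)^{2/3}$, then for all integers $0\leq K\leq k$,
\begin{align}
V_{k+1}\leq\frac{KV_K}{k+1}+\Big(\frac{D_1\beta_0^3}{\alpha_0^2}+(1+C)D_2\alpha_0\beta_0\Big)\frac3{(k+1)^{2/3}}.\label{thm:rate}
\end{align}
\end{thm}

Condition \eqref{stepsizes} is weaker than the one in \cite{Doan2019}. The latter has the larger term $\tau_k\alpha_{k-\tau_k}\alpha_k$ in place of $\tau_k\alpha_k^2$, restricts $\beta_0/\alpha_0$, and requires $\sum\alpha_k=\sum\beta_k=\infty$. Also, the threshold $\Kcal^*$ of \cite{Doan2019} is defined by a bound on $\alpha_{k-\tau_k}$ for $k\geq\Kcal^*$, which presupposes $k\geq\tau_k$. Hence the following statement contains \cite[Theorem 1]{Doan2019}.

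\begin{cor}\label{cor:doan}
Under the hypotheses of Theorem \ref{thm:main}, let $\Kcal^*$ be such that $k\geq\tau_k$ for all $k\geq\Kcal^*$, and put
\begin{align*}
C_1&=\Big(\Eset[\|\Zhat_0\|^2]+\frac{38C_0(1+8\lambda_1)^5r^2}{\lambda_1^8}\Big)\exp\Big(\frac{60C_0(\gamma+1)(8\lambda_1+1)^5(1+\alpha_0)^2}{\gamma\lambda_1^6}\Big),\\
C_2&=\Big(2(13\gamma\rho+3)r^2+\frac{9C_1(3+7\gamma\rho)}{4\rho\gamma}\Big)\frac{(8\lambda_1+1)^5}{\lambda_1^8}.
\end{align*}
Then for all $k\geq\Kcal^*$,
\begin{align}
V_{k+1}\leq(1-\rho\beta_k)V_k+\frac{2C_1(1+\alpha_0)^2\beta_k^3}{\rho\gamma^2\lambda_1^2\alpha_k^2}+C_2\big(\tau_k\alpha_{k-\tau_k}\beta_k+\beta_k^2+\alpha_k\beta_k\big).\label{cor:step}
\end{align}
If $\beta_k=\beta_0/(k+1)$ and $\alpha_k=\alpha_0/(k+1)^{2/3}$, then for all $k\geq\Kcal^*$,
\begin{align}
V_{k+1}\leq\frac{\Kcal^*V_{\Kcal^*}}{k+1}+\Big(\frac{8C_1(1+\alpha_0)^2\beta_0^3}{\rho\gamma^2\lambda_1^2\alpha_0^2}+\frac{3C_2\alpha_0\beta_0}2\Big)\frac1{(k+1)^{2/3}}.\label{cor:rate}
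\end{align}
\end{cor}

\begin{remark}
The rate stated in \cite{Doan2019} is \eqref{cor:rate} with two more nonnegative terms on the right, of orders $\log k/k$ and $\log^2k/k$. They are not needed.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
We abbreviate
\begin{align*}
x_k=\Eset\big[\|\Xhat_k\|^2\big]^{1/2},\qquad y_k=\Eset\big[\|\Yhat_k\|^2\big]^{1/2},\qquad u_k=\max_{t\leq k}\Eset\big[\|W_t\|^2\big].
\end{align*}
Let $s_k=L^2(\alpha_k+\beta_k)/2$, which measures the relative size of an update. It is nonincreasing and satisfies $s_k\leq\kappa L^2\alpha_k/2$. The third time scale is described by the deterministic recursion
\begin{align}
\eta_0=1,\qquad \theta_k=\eta_k+s_k,\qquad \eta_{k+1}=\min\{1,q\theta_k\}.\label{eta}
\end{align}
The next three lemmas hold under the hypotheses of the theorem and are proved in Section \ref{sec:lemmas}. The first bounds the bias, the second describes one iteration, and the third concerns only the numbers in \eqref{eta}.

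\begin{lem}\label{lem:bias}
For all $k\geq0$ and all measurable square matrix functions $\Nbf$ with $\|\Nbf\|_*<\infty$,
\begin{align*}
\big|\Eset[W_k^T\Nbf(\xi_k)W_k]\big|\leq\|\Nbf\|_*\,\eta_ku_k.
\end{align*}
\end{lem}

\begin{lem}\label{lem:drift}
Let $\varepsilon_k=L^4\beta_k^2/(16\gamma\alpha_k)+2s_k\theta_k$. For all $k\geq0$ and $w>0$,
\begin{align*}
y_{k+1}^2+wx_{k+1}^2\leq(1-\rho\beta_k)(y_k^2+wx_k^2)+\Big(\frac{\beta_k^2}{16w\gamma\alpha_k}-\rho\beta_k\Big)y_k^2+\big(w\varepsilon_k+L^2\beta_k\theta_k\big)u_k.
\end{align*}
\end{lem}

\begin{lem}\label{lem:theta}
The sequence $\theta_k$ satisfies
\begin{itemize}
\item[(a)] $\theta_k\leq\kappa L^2(\tau_k\alpha_{k-\tau_k}+\alpha_k)$ whenever $k\geq\tau_k$;
\item[(b)] $\sum_{t=0}^k\theta_t\leq(1+C)\kappa L^2\sum_{t=0}^k\alpha_t$ for all $k\geq0$;
\item[(c)] $\sum_{k=0}^\infty s_k\theta_k\leq4L^4C_0$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
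First take $w=1$ in Lemma \ref{lem:drift}, drop the terms containing $-\rho\beta_k$, and add $r^2$ to both sides. Since $\beta_k^2/(16\gamma\alpha_k)+L^2\beta_k\theta_k\leq\varepsilon_k$, we get $u_{k+1}\leq(1+2\varepsilon_k)u_k$. By Lemma \ref{lem:theta}(c), $2\sum_k\varepsilon_k\leq T/8+16L^4C_0\leq5T$. Hence $u_k\leq u_0e^{5T}=M$ for all $k$.

Next take $w=\omega_k$. The middle term in Lemma \ref{lem:drift} becomes $-\frac78\rho\beta_ky_k^2\leq0$. Both $2\omega_ks_k$ and $L^2\beta_k$ are at most $\kappa L^2\beta_k/(2\gamma\rho)$, the latter because $\gamma\rho\leq1/8$. As $\omega_{k+1}\leq\omega_k$, we obtain for all $k\geq0$
\begin{align}
V_{k+1}\leq(1-\rho\beta_k)V_k+D_1\frac{\beta_k^3}{\alpha_k^2}+\frac{D_2}{\kappa L^2}\beta_k\theta_k.\label{key}
\end{align}
Lemma \ref{lem:theta}(a) now gives \eqref{thm:step}.

For the polynomial step sizes, $\rho\beta_0\geq1$ implies $(t+1)(1-\rho\beta_t)\leq t$. Multiplying \eqref{key} at time $t$ by $t+1$ therefore yields
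\begin{align*}
(t+1)V_{t+1}\leq tV_t+\frac{D_1\beta_0^3}{\alpha_0^2}(t+1)^{-2/3}+\frac{D_2\beta_0}{\kappa L^2}\theta_t.
\end{align*}
Sum over $K\leq t\leq k$. Lemma \ref{lem:theta}(b) and $\sum_{t=0}^k(t+1)^{-2/3}\leq3(k+1)^{1/3}$ give \eqref{thm:rate}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:doan}}
\begin{proof}
We only have to compare constants. By \eqref{stepsizes}, $C_0\geq\beta_0^2\geq64/L^2$, so $T\geq L^5C_0\geq64L^3$. From $\beta_0^2/\alpha_0\leq C_0$ we get $\kappa\leq1+\rho C_0\leq T$ and $1/\alpha_0\leq\rho^2C_0\leq T$. The definition of $C_1$ gives $C_1\geq u_0e^{10T}\geq T^5M$. Consequently
\begin{align*}
\frac{C_1}{\rho\gamma^2\lambda_1^2}\geq D_1,\qquad C_2\geq\frac{2L^4C_1}{\gamma\rho}\geq2T^3D_2.
\end{align*}
Thus \eqref{thm:step} implies \eqref{cor:step}. Likewise \eqref{thm:rate} with $K=\Kcal^*$ implies \eqref{cor:rate}, once we check that $1+C\leq T^3$ for the polynomial step sizes. Let $j$ be the first index with $\alpha_j\leq1/e$. Then $\tau_j\geq C$, so $(1+C)\alpha_j^2\leq C_0\leq T$. Either $j=0$ or $\alpha_j\geq\alpha_{j-1}/2>1/(2e)$, and in both cases $1/\alpha_j\leq T$.
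\end{proof}

\section{Proofs of Technical Lemmas \ref{lem:bias}--\ref{lem:theta}}\label{sec:lemmas}
\subsection{Preliminaries}
The matrix \eqref{G} is linear in the data $(\Abf_{i1}(\xi),\Abf_{i2}(\xi),b_i(\xi))$. For data with norms at most $(a,a,4Ba)$, adding the norms of its three blocks bounds it by
\begin{align*}
a+a(1+L/4)+a(L/2+2)\leq2La.
\end{align*}
For $\Gbf_i(\xi)$ and $\bar\Gbf_i$ we may take $a=1/4$. For $P^n\Nbf_i(\xi)$ we may take $a=q^n$: this follows from Assumption \ref{as:bounded} when $n=0$, and from Assumption \ref{as:mix} with $\alpha=q^n$ and $4B\geq1$ when $n\geq1$. Hence
\begin{align}
\|\Gbf_i(\xi)\|\leq L/2,\qquad \|\bar\Gbf_i\|\leq L/2,\qquad \|\Nbf_i\|_*\leq2L.\label{Gbounds}
\end{align}
By \eqref{residual} it follows that
\begin{align}
\|W_{k+1}-W_k\|\leq\frac L2\Big(\alpha_k+\frac L4\beta_k+\beta_k\Big)\|W_k\|\leq\frac{s_k}2\|W_k\|.\label{increment}
\end{align}
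In particular, every $u_k$ is finite.

\subsection{Proof of Lemma \ref{lem:bias}}
\begin{proof}
We use induction on $k$, for all $\Nbf$ simultaneously. Since $\|\Nbf(\xi)\|\leq\|\Nbf\|_*$, the inequality always holds with $1$ in place of $\eta_k$. This settles $k=0$, and by \eqref{eta} it remains to obtain the factor $q\theta_k$ at time $k+1$.

Let $\Nbf'=P\Nbf$. Because $W_{k+1}$ is $\Fcal_k$-measurable, the Markov property gives
\begin{align*}
\big|\Eset[W_{k+1}^T\Nbf(\xi_{k+1})W_{k+1}]\big|&=\big|\Eset[W_{k+1}^T\Nbf'(\xi_k)W_{k+1}]\big|\\
&\leq\big|\Eset[W_k^T\Nbf'(\xi_k)W_k]\big|+\|\Nbf'\|_*\,\Eset\big[\|W_{k+1}-W_k\|\,(\|W_{k+1}\|+\|W_k\|)\big]\\
&\leq\|\Nbf'\|_*(\eta_ku_k+s_ku_{k+1})\leq\|\Nbf\|_*\,q\theta_ku_{k+1}.
\end{align*}
The last line uses the induction hypothesis for $\Nbf'$, then \eqref{increment} with the Cauchy--Schwarz inequality, and finally $\|\Nbf'\|_*\leq q\|\Nbf\|_*$.
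\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}
\begin{proof}
We omit the index $k$. Padding a matrix with zero rows does not change its norm, so Lemma \ref{lem:bias} also bounds $\Eset[\Xhat^T\Nbf(\xi)W]$ and $\Eset[\Yhat^T\Nbf(\xi)W]$ for rectangular $\Nbf$. By \eqref{residual},
\begin{align*}
\Xhat_{k+1}-\Xhat&=-\alpha\Abf_{11}\Xhat-\beta\Hbf\bar\Gbf_2W-(\alpha\Nbf_1+\beta\Hbf\Nbf_2)(\xi)W,\\
\Yhat_{k+1}-\Yhat&=-\beta\Delta\Yhat-\beta\Abf_{21}\Xhat-\beta\Nbf_2(\xi)W.
\end{align*}
By \eqref{Gbounds} and \eqref{increment}, these increments have norms at most $s\|W\|/2$ and $L\beta\|W\|/2$, and $\|\alpha\Nbf_1+\beta\Hbf\Nbf_2\|_*\leq2L\alpha+L^2\beta/2\leq s$. Expand $\|v+d\|^2=\|v\|^2+2v^Td+\|d\|^2$ for each residual $v$ and its increment $d$. Assumption \ref{as:positive}, the Cauchy--Schwarz inequality, and Lemma \ref{lem:bias} bound the three parts of $2\Eset[v^Td]$, and we get
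\begin{align}
x_{k+1}^2&\leq(1-2\gamma\alpha)x^2+\tfrac14L^2\beta x\sqrt u+\big(2s\eta+\tfrac14s^2\big)u,\label{x}\\
y_{k+1}^2&\leq(1-2\rho\beta)y^2+\tfrac12\beta xy+\big(4L\beta\eta+\tfrac14L^2\beta^2\big)u.\label{y}
\end{align}
The last terms are at most $2s\theta u$ and $L^2\beta\theta u$, respectively. For the cross terms, $\rho x\leq\frac14L^2\sqrt u$ and Young's inequality give
\begin{align*}
\rho\beta x^2+\tfrac14L^2\beta x\sqrt u\leq\tfrac12L^2\beta x\sqrt u\leq\gamma\alpha x^2+\frac{L^4\beta^2}{16\gamma\alpha}u,\qquad
\tfrac12\beta xy\leq w\gamma\alpha x^2+\frac{\beta^2}{16w\gamma\alpha}y^2.
\end{align*}
The first bound turns \eqref{x} into $x_{k+1}^2\leq(1-\rho\beta-\gamma\alpha)x^2+\varepsilon u$. Multiply this by $w$, add \eqref{y}, and apply the second bound. The terms $\pm w\gamma\alpha x^2$ cancel, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:theta}}
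\begin{proof}
(a) Applying $\eta_{t+1}\leq q\eta_t+s_t$ a total of $\tau_k$ times gives $\eta_k\leq q^{\tau_k}+\tau_ks_{k-\tau_k}$. Now use $q^{\tau_k}\leq\alpha_k$ and $s_t\leq\kappa L^2\alpha_t/2$.

(b) Summing $\theta_0=1+s_0$ and $\theta_{t+1}\leq q\theta_t+s_{t+1}$ gives $(1-q)\sum_{t\leq k}\theta_t\leq1+\sum_{t\leq k}s_t$. Since $s_0\geq L^2/(2\rho)\geq1$, the right-hand side is at most $2\sum_{t\leq k}s_t\leq\kappa L^2\sum_{t\leq k}\alpha_t$. Conclude with $1/(1-q)\leq1+C$.

(c) Let $p=1-q$ and $\delta_k=s_k\eta_k+\eta_{k+1}^2-\eta_k^2$. Since $\eta_k,\eta_{k+1}\in[0,1]$ and $\eta_{k+1}\leq\eta_k+s_k$, we have $\delta_k\leq3s_k$. Also $\eta_{k+1}^2\leq(q\eta_k+s_k)^2\leq q\eta_k^2+s_k^2/p$ by convexity, and $s_k\eta_k\leq p\eta_k^2+s_k^2/p$, so $\delta_k\leq2(1+C)s_k^2$.

If $\beta_k\leq\alpha_k\leq1/e$, use the second bound with $C\leq\tau_k$ and $s_k\leq L^2\alpha_k$. Otherwise, use the first with $s_k\leq L^2\max\{\alpha_k,\beta_k\}\leq L^2(e\alpha_k^2+\beta_k^2/\alpha_k)$. In either case
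\begin{align*}
\delta_k\leq3L^4\big((1+\tau_k)\alpha_k^2+\beta_k^2/\alpha_k\big).
\end{align*}
Summing gives $\sum_ks_k\eta_k\leq1+3L^4C_0$. Since $1\leq\sum_ks_k^2\leq L^4C_0/2$ and $\theta_k=\eta_k+s_k$, the claim follows.
\end{proof}

\section{Conclusion}
We proved the finite-time bounds of \cite{Doan2019} by showing that the Markovian bias obeys its own one-step contraction. One weighted inequality then gives both the boundedness of the second moments and the Lyapunov recursion. Lemma \ref{lem:bias} uses only that $W_{k+1}$ is $\Fcal_k$-measurable and satisfies \eqref{increment}, so it applies unchanged to linear schemes with any number of time scales.

\begin{thebibliography}{99}
\bibitem{Borkar1997} V.~S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Systems \& Control Letters}, vol.~29, no.~5, pp.~291--294, 1997.

\bibitem{Doan2019} T.~T. Doan, ``Finite-time analysis and restarting scheme for linear two-time-scale stochastic approximation,'' arXiv:1912.10583, 2019.

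\bibitem{KondaT2004} V.~R. Konda and J.~N. Tsitsiklis, ``Convergence rate of linear two-time-scale stochastic approximation,'' \emph{The Annals of Applied Probability}, vol.~14, no.~2, pp.~796--819, 2004.

\bibitem{DoanR2019} T.~T. Doan and J.~Romberg, ``Linear two-time-scale stochastic approximation: A finite-time analysis,'' in \emph{Allerton Conference on Communication, Control, and Computing}, 2019.

\bibitem{Bhandari2018} J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{Conference on Learning Theory}, 2018.

\bibitem{SrikantY2019} R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Conference on Learning Theory}, 2019.

\bibitem{GuptaSY2019} H.~Gupta, R.~Srikant, and L.~Ying, ``Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

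\bibitem{Doan2021} T.~T. Doan, ``Finite-time convergence rates of nonlinear two-time-scale stochastic approximation under Markovian noise,'' arXiv:2104.01627, 2021.

\bibitem{Mitra2024} A.~Mitra, ``A simple finite-time analysis of TD learning with linear function approximation,'' arXiv:2403.02476, 2024.

\bibitem{BenvenisteMP1990} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{Kaledin2020} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic, and H.-T. Wai, ``Finite time analysis of linear two-timescale stochastic approximation with Markovian noise,'' in \emph{Conference on Learning Theory}, 2020, pp.~2144--2203.

\bibitem{Haque2024} S.~U. Haque, S.~Khodadadian, and S.~T. Maguluri, ``Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise,'' arXiv:2401.00364.

\bibitem{Singh2026} R.~Singh, V.~S. Borkar, and E.~Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791, 2026.

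\bibitem{Chandak2025} S.~Chandak, S.~U. Haque, and N.~Bambos, ``Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise,'' arXiv:2503.18391, 2025.

\bibitem{HuS2019} B.~Hu and U.~A. Syed, ``Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{Sutton2009} R.~S. Sutton, H.~R. Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora, ``Fast gradient-descent methods for temporal-difference learning with linear function approximation,'' in \emph{International Conference on Machine Learning}, 2009.
\end{thebibliography}

\appendix
\section{Examples for Remark \ref{rem:conventions}}
Both examples are scalar, with $\Abf_{11}(\xi)=\Abf_{22}(\xi)=1/4$, $\Abf_{12}(\xi)=\Abf_{21}(\xi)=0$, $X_0=Y_0=0$, $\beta_k=4/(k+1)$, and $\alpha_0=32$. In both, $X^*=Y^*=0$ and the step-size conditions printed in \cite{Doan2019} hold.

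\paragraph{A ratio that is not monotone.}
Let $b_2(\xi)=0$, let $b_1(\xi_k)$ be independent uniform signs, and let $\alpha_k=32\cdot4^{-m}$ for $8^m\leq k+1<8^{m+1}$. Then $Y_k=0$ and $x_{k+1}^2=(1-\alpha_k/4)^2x_k^2+\alpha_k^2$. Along the last indices $k$ of the blocks, $x_k^2\sim x_{k+1}^2\sim2\alpha_k$ and $\alpha_{k+1}=\alpha_k/4$. Hence $V_k\sim16\beta_k$ and $V_{k+1}\sim64\beta_k$. The error terms in \eqref{cor:step} are $o(\beta_k)$, so that inequality fails for any choice of constants.

\paragraph{An arbitrarily small $B$.}
Let $\alpha_k=32/(k+1)^{2/3}$ and $B=e^{-n}$. Let the chain on $\{0,\ldots,n\}$ count down from $\xi_0=n$ and stay at $0$. Put $b_1(\xi)=0$, $b_2(0)=0$, and $b_2(\xi)=B$ for $\xi>0$. Assumption \ref{as:mix} holds with $C=1$, and $Y_k=4B$ for $1\leq k\leq n$, so $V_n=16B^2$. However, $C_0$, $\Kcal^*$, $C_1/B^2$, and $C_2/B^2$ do not depend on $n$. At $k+1=n$ the right-hand side of \eqref{cor:rate}, with or without the two logarithmic terms of \cite{Doan2019}, is therefore $\Ocal(B^2n^{-2/3})$. The bound fails for large $n$.

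\end{document}
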